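# The Sharp Loop-Gain Limit for Smart Inverters with Time-Varying Droop Slopes on Nearly Uniform Linearized Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slopes of Volt-Var and Volt-Watt curves change with irradiance, with local retuning and under cyber-attack. This work asks how large the loop gain of a feeder may be at each instant if stability is to survive every such change. The setting is a balanced radial feeder with linearized DistFlow equations, monotone Lipschitz control curves and continuous-time first-order inverter filters. Let the R/X ratios of the lines differ by a factor of at most $\kappa$, and the filter time constants by a factor of at most $\tau$. As $\kappa\tau\downarrow1$, the worst-case limit over all such feeders and all slope variations is shown to be $(64+o(1))/\ln^2(\kappa\tau)$. Sufficiency follows from a non-quadratic Lyapunov function, which also gives an explicit, size-independent criterion and a local policy for moderate $\kappa$ and $\tau$. Necessity follows from a fast periodic schedule whose individual settings are all stable. An example shows that two identical inverters on a uniform line can be destabilized when the ratio of their Volt-Watt and Volt-Var time constants exceeds three, given suitable placement and steep enough switched slopes.

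## Nomenclature

| Symbol | Meaning |
|---|---|
| $r_e,\ x_e$ | Resistance and reactance of line $e$ |
| $w_i=v_i^2$ | Squared voltage at bus $i$ |
| $s_j,\ T_j,\ c_j(t)$ | Output, time constant and slope bound of channel $j$ |
| $\kappa,\ \tau$ | Bounds on the spread of R/X ratios and of time constants |
| $\delta,\ k$ | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $(\tau-1)/(\tau+1)$ |
| $\Gamma(t)$ | Instantaneous loop gain |
| $\varphi_z$ | Indicator of the path from the substation to the point $z$ |

## 1 Introduction

### 1.1 Motivation

Saha et al. [1] derived a stability criterion for inverters that run Volt-Var and Volt-Watt control together. Their criterion does not involve the filter time constants. The slopes that enter it are not fixed: they depend on irradiance, a local policy resets them, and an attacker may rewrite them.

Evaluated at the operating point, that criterion keeps the loop gain below $1/\sqrt2$. Yet a feeder with one R/X ratio and fixed curves is stable at every gain, whatever its time constants. This leaves open what the true limit is when the slopes move, and whether the time constants can still be ignored.

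### 1.2 Related Literature

Slope conditions for Volt-Var control were established in [3, 4], and filtered local schemes were analyzed in [5]. Online adaptation of the curves was proposed in [1, 6, 7].

For joint real and reactive control with unequal R/X ratios, the authors of [8] proved global stability of an incremental scheme with a common, sufficiently small step size. Their bound on the Volt-Var slopes is inversely proportional to a mismatch $\|\mathbf X-\alpha\mathbf R\|$ and to the condition number of $\mathbf R^{1/2}$. The bound obtained here is inversely quadratic in the mismatch, has no condition number, and allows unequal time constants. Neither condition contains the other, because [8] restricts the Volt-Watt slopes only through the step size.

With one R/X ratio, the model is a symmetric firing-rate network. Convergence for fixed curves and constant inputs goes back to energy functions of Hopfield type [9]. It was recently proved under Lyapunov diagonal stability with arbitrary time constants [10], where incremental stability is named as a next step. Contraction with a common time constant was shown in [11], which essentially covers the case $\kappa=\tau=1$ below and leaves unequal time constants to future work. Matrix inequalities certifying contraction of a given network appear in [12].

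Instability caused by switching among stable systems is classical [13]. These works do not determine the gain at which it first becomes possible on a radial feeder.

### 1.3 Contribution

Let $\Gamma^*(\kappa,\tau)$ be the supremum of the bounds on instantaneous loop gain that guarantee stability on every radial feeder, under arbitrarily fast variation of monotone curves. Within the linearized continuous-time model, Theorems 1 and 2 give

$$\Gamma^*(\kappa,\tau)=\frac{64+o(1)}{\ln^2(\kappa\tau)}\qquad\text{as }\kappa\tau\downarrow1. \tag{1}$$

To leading order, therefore, a spread in time constants costs exactly as much as the same spread in R/X ratios, and only the product matters. The limit is infinite if and only if $\kappa=\tau=1$. The sufficient condition is also explicit away from this regime. For example, it admits loop gain $104$ when $\kappa=1.5$ and $\tau=1.2$.

### 1.4 Paper Organization

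Sections 2 and 3 set up the network and inverter models. Section 4 proves the criterion, derives the local policy and establishes sharpness. Section 5 gives examples, and Section 6 discusses scope.

## 2 Linearized Branch Flow Equations

Consider a balanced radial feeder with $r_e,x_e>0$. With losses neglected, the DistFlow equations [2] give

$$\mathbf w=\bar{\mathbf w}(t)+\mathbf R\mathbf p+\mathbf X\mathbf q. \tag{2}$$

Here $\mathbf p,\mathbf q$ are the inverter injections, and $\bar{\mathbf w}$ accounts for the substation and the loads. The entry $R_{ii'}$ is the sum of $2r_e$ over the lines shared by the paths from the substation to $i$ and $i'$. The matrix $\mathbf X$ is defined likewise.

Suppose that any two ratios $r_e/x_e$ differ by a factor of at most $\kappa$. After rescaling the unit of reactive power, all of them lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Regard line $e$ as a segment of length $r_e+x_e$, and let $\mathcal H$ be the real $L^2$ space of the resulting tree. There is a function $\xi$, constant on each line, with $|\xi|\le1$ and $\delta\xi=(r_e-x_e)/(r_e+x_e)$. Then

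$$R_{ii'}=\langle\varphi_i,(1+\delta\xi)\varphi_{i'}\rangle,\qquad X_{ii'}=\langle\varphi_i,(1-\delta\xi)\varphi_{i'}\rangle. \tag{3}$$

## 3 Smart Inverter Models

### 3.1 Inverter modeling assumptions

Each inverter has a Volt-Watt channel ($\sigma_j=1$) and a Volt-Var channel ($\sigma_j=-1$). As in [1], channel $j$ at bus $i(j)$ obeys

$$T_j\dot s_j=f_j(t,w_{i(j)})-s_j. \tag{4}$$

The curves are written in terms of squared voltage and defined on all of $\mathbb R$. A slope $C$ in $v$ is a slope $C/(2v)$ in $w$. Buses without inverters have zero curves. All dependence on $t$ is measurable and locally bounded, and the following hold at each time.

**A1:** $f_j(t,\cdot)$ is nonincreasing.

**A2:** $f_j(t,\cdot)$ is Lipschitz with constant $c_j(t)$.

Dead-bands and hardware limits are permitted. Any two time constants differ by a factor of at most $\tau$, and time is scaled so that $a_j=1/T_j\in[1-k,1+k]$.

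### 3.2 Definitions

Collect the slope bounds in diagonal matrices $\mathbf C_p(t)$ and $\mathbf C_q(t)$. The *instantaneous loop gain* is the spectral radius

$$\Gamma(t)=\rho\big(\mathbf R\mathbf C_p(t)+\mathbf X\mathbf C_q(t)\big).$$

It is unchanged by the rescalings above.

For comparison, let $\mathbf Z=[\mathbf R\ \mathbf X]$ and let $r_i(\cdot)$ denote a row sum. With slopes converted at the operating point, the criterion of [1] reads $(c_{p,i}^2+c_{q,i}^2)\,r_i(\mathbf Z\mathbf Z^T)<1/2$. It implies $\Gamma^2\le\rho\big((\mathbf C_p^2+\mathbf C_q^2)\mathbf Z\mathbf Z^T\big)<1/2$.

The system is called *stable* if any two solutions approach each other exponentially. The limit $\Gamma^*(\kappa,\tau)$ is the supremum of those $\bar\Gamma$ for which every system as above with $\sup_t\Gamma(t)\le\bar\Gamma$ is stable.

From now on, $s_j$ denotes the difference of two solutions, and $\varphi_j$ means $\varphi_{i(j)}$. By (2)–(4),

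$$\dot s_j=-a_j\big(s_j+\tilde c_j\langle\varphi_j,F\rangle\big),\qquad F=\sum_js_j(1+\delta\sigma_j\xi)\varphi_j, \tag{5}$$

where $\tilde c_j(t)\in[0,c_j(t)]$ is the magnitude of a secant slope.

**Lemma 1.** *(i) For every $Y\in\mathcal H$,*
$$\sum_j\tilde c_j\langle\varphi_j,Y\rangle^2\le\frac{\Gamma}{1-\delta}\|Y\|^2.$$
*(ii) There is $W\in\mathcal H$, equal to $\pm F$ pointwise, such that $\langle\varphi_z,W\rangle=|\langle\varphi_z,F\rangle|$ for all $z$.*

*Proof.* The $\varphi_i$ have Gram matrix $\mathbf M=(\mathbf R+\mathbf X)/2$, so $\sum_jc_j\varphi_j\varphi_j^T$ has norm $\rho(\mathbf M(\mathbf C_p+\mathbf C_q))$. By (3), $(1-\delta)\mathbf M\le\mathbf R,\mathbf X$ entrywise. Monotonicity of the spectral radius of nonnegative matrices gives (i).

The function $z\mapsto\langle\varphi_z,F\rangle$ is piecewise linear, vanishes at the substation and has outward derivative $F$. Taking $W$ to be the derivative of its absolute value gives (ii). ∎

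## 4 Stability Analysis

### 4.1 A sufficient condition and a local policy

**Theorem 1.** *Let A1 and A2 hold, and suppose that $b=(1+\delta)(\tau-1)/4<1$. The system (2), (4) is stable if*

$$\sup_t\Gamma(t)<\Gamma_0:=\frac{4(1-b)(1-\delta)^2}{(1+k)(1+\delta)(b+\delta)^2}, \tag{6}$$

*where $\Gamma_0=\infty$ when $\kappa=\tau=1$.*

*Proof.* Increasing $\kappa$ and $\tau$ slightly preserves (6), so assume $b,\delta>0$. Put

$$B=(1-k)\sum_j|s_j|\varphi_j,\qquad \gamma=b(b+\delta),\qquad V=\frac12\|F\|^2+\frac{\gamma}{2(1-k)}\|B\|^2 .$$

Because $\varphi_j\ge0$, the function $V$ lies between two positive multiples of $\sum_js_j^2$.

Take $W$ from Lemma 1 and write $W_j=\langle\varphi_j,W\rangle=|\langle\varphi_j,F\rangle|$. The quantity $\langle F,(1+\delta\sigma_j\xi)\varphi_j\rangle$ differs from $\langle F,\varphi_j\rangle$ by at most $\delta\langle|F|,\varphi_j\rangle$. Since $|a_j-1|\le k$, (5) gives for almost every $t$

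$$\langle F,\dot F\rangle\le-\|F\|^2+\frac{k}{1-k}\langle B,W+\delta|F|\rangle+\sum_ja_j\tilde c_jW_j\big(\delta\langle\varphi_j,|F|\rangle-W_j\big).$$

Similarly, $\frac{d}{dt}|s_j|\le-(1-k)|s_j|+a_j\tilde c_jW_j$ gives

$$\frac{\gamma}{1-k}\langle B,\dot B\rangle\le-\gamma\|B\|^2+\gamma\sum_ja_j\tilde c_jW_j\langle\varphi_j,B\rangle .$$

Note that $k/(1-k)=2b/(1+\delta)$, and define

$$Q=F^2-\frac{2b}{1+\delta}B(W+\delta|F|)+\gamma B^2,\qquad Y=\gamma B+\delta|F|-bW.$$

Adding the two inequalities, completing the square in $W_j$ and applying Lemma 1(i) yields

$$\begin{aligned}\dot V&\le-\int Q+\sum_ja_j\tilde c_jW_j\big(\langle\varphi_j,Y\rangle-(1-b)W_j\big)\\&\le-\int Q+\frac{(1+k)\Gamma}{4(1-b)(1-\delta)}\int Y^2 .\end{aligned}\tag{7}$$

The two integrands can be compared pointwise. Where $W=|F|$,

$$Q=(|F|-bB)^2+b\delta B^2,\qquad (b+\delta)^2Q-Y^2=b\delta\big(2|F|-(b+\delta)B\big)^2\ge0 .$$

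Where $W=-|F|$,

$$Y=(b+\delta)(|F|+bB),\qquad Q\ge\frac{1-\delta}{1+\delta}(|F|+bB)^2 .$$

In both cases $Y^2\le\frac{1+\delta}{1-\delta}(b+\delta)^2Q$, and $Q$ is at least a fixed positive multiple of $F^2+B^2$. Hence (7) gives $\dot V\le-(1-\Gamma/\Gamma_0)\int Q$, and $V$ decays exponentially. ∎

The spectral radius of a nonnegative matrix is at most its largest column sum. It is therefore enough to fix $\bar\Gamma<\Gamma_0$ and have each inverter enforce

$$c_{p,i}(t)\,r_i(\mathbf R)+c_{q,i}(t)\,r_i(\mathbf X)\le\bar\Gamma. \tag{8}$$

Within this budget, an inverter may reshape its curves at any time without communication.

### 4.2 Sharpness

Since $b+\delta\sim\frac14\ln(\kappa\tau)$, Theorem 1 gives the lower bound in (1). The next theorem gives the upper bound.

**Theorem 2.** *For every $K>64$, the following holds whenever $\kappa,\tau\ge1$ and $\ln(\kappa\tau)>0$ is small enough. There are a radial feeder with R/X spread $\kappa$, inverters sharing one pair of time constants with $T_p/T_q=\tau$, and a periodic piecewise constant schedule of linear droop curves through a common equilibrium, such that:*

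1. *$\Gamma(t)\le K/\ln^2(\kappa\tau)$ at all times;*
2. *each setting in the schedule is stable if held fixed;*
3. *the scheduled system has an exponentially growing solution.*

Clipping the curves away from the equilibrium leaves that equilibrium unstable. Since $\Gamma^*$ is nonincreasing in both arguments, it is finite for every $(\kappa,\tau)\ne(1,1)$.

The proof requires moving a voltage disturbance around the feeder with almost no loss. Let $P_u$ be the orthogonal projection of $\mathcal H$ onto $u^\perp$. Call $P_{\varphi_z}$ a *pin*: it describes a very steep curve that drives the voltage deviation at $z$ to zero.

Let $\mathcal S$ be the closure of the finite products of pins in the weak operator topology. Its elements are contractions. It is closed under transposition and, by separate continuity, under multiplication.

The following lemma combines two classical devices: the isometry associated with Hardy's averaging operator [14], and rotation by a chain of nearby projections [15].

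**Lemma 2.** *Let $u,u'$ be orthonormal and supported on one path from the substation. Then some element of $\mathcal S$ sends $u$ to $u'$ and fixes $\{u,u'\}^\perp$ pointwise.*

*Proof.* Identify the path with $[0,L]$ and set $\mathcal U=\{f\in L^2[0,L]:P_f\in\mathcal S\}$. The main task is to show that $\mathcal U=L^2[0,L]$.

If $I-t\,ff^T\in\mathcal S$ with $0<t\|f\|^2\le1$, then its powers converge to $P_f$, so $f\in\mathcal U$. It follows that $\mathcal U$ contains the weak limits of its sequences. Indeed, if $f_n\rightharpoonup f\ne0$, then along a subsequence $P_{f_n}\to I-t\,ff^T$ weakly, with $t=\lim\|f_n\|^{-2}\in(0,\|f\|^{-2}]$.

Define $H_{z_0,z_1}f$ to equal $f$ outside $[z_0,z_1]$ and

$$f(z)-\frac1{z-z_0}\int_{z_0}^zf$$

inside it. Suppose that $1_{[z_0,z]}\in\mathcal U$ for all $z\in(z_0,z_1]$. Divide $[z_0,z_1]$ into $n$ cells of length $h$. Let $\Pi_n\in\mathcal S$ apply the projections for $1_{[z_0,z_0+ih]}$ in the order $i=1,\dots,n$.

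When $\Pi_n$ acts on a bounded $f$, the $i$-th factor meets a function with zero integral over the first $i-1$ cells. It therefore lowers the squared norm by at most $h\|f\|_\infty^2/i$. These losses sum to $o(1)$, so $\Pi_n^T\Pi_n\to I$ strongly.

On the $i$-th cell, $\Pi_n^Tf$ equals $f$ minus its mean over the first $i$ cells. Hence $\Pi_n^Tf\to Hf$ in norm, where $H=H_{z_0,z_1}$. For bounded nonzero $f\in\mathcal U$,

$$\Pi_n^TP_f\Pi_n\to I-(Hf)(Hf)^T/\|f\|^2,$$

and so $Hf\in\mathcal U$.

The supposition holds for $z_0=0$ by the definition of a pin. Since $H_{0,z_0}1_{[0,z]}=1_{[z_0,z]}$, it then holds for every $z_0$.

Now start from $1_{[0,L]}$ and take any partition of $[0,L]$. On a cell $[z_0,z_1]$, let $z'=z_0+\vartheta(z_1-z_0)$. Applying $H_{z',z_1}$ leaves $1_{[z_0,z']}$ on the cell, with mean $\vartheta$. Applying $H_{z_0,z_1}$ next leaves $-\frac{z'-z_0}{z-z_0}1_{[z',z_1]}$, with mean $\vartheta\ln\vartheta$. The other cells are unaffected.

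Thus $\mathcal U$ contains functions bounded by $1$ with arbitrary cell means in $[-1/e,1/e]$. Weak limits give every function bounded by $1/e$. Scaling and density then give $\mathcal U=L^2[0,L]$.

Finally, apply the projections for $u'\cos\alpha-u\sin\alpha$ with $\alpha=0,\frac{\pi}{2n},\dots,\frac\pi2$. Their product fixes $\{u,u'\}^\perp$, annihilates $u'$ and sends $u$ to $\cos^n(\frac\pi{2n})\,u'$. Let $n\to\infty$. ∎

The schedule below builds up opposing real and reactive outputs at many buses. Their effects on the voltage cancel except through the two mismatches, and Lemma 2 is used to feed the remainder back.

*Proof of Theorem 2.*

**Step 1: Parameters and feeder.** Put $\varepsilon=k+2\delta\sim\frac12\ln(\kappa\tau)$ and $\theta=k/\varepsilon\in[0,1]$. By compactness, it suffices to treat sequences with $\varepsilon\to0$ along which $\theta$ converges. Fix $g\in(16,K/4)$, and then $\lambda>0$ and an integer $m\ge2$ with

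$$g\lambda(1-1/m)^2>16(1+\lambda). \tag{9}$$

Set $\omega=\sqrt{1+\lambda}$ and $G=g/\varepsilon^2$. A small duration $\eta$ is chosen next, then a small length $\ell<1$, and $\varepsilon$ tends to zero last.

The feeder has a trunk of length $1/2$ with $\xi=1$. From its end run $m$ laterals of length $1/2+\ell$ with $\xi=-1$. The last portion of each lateral, of length $\ell$, is its *tip*. Each tip is divided into $N=\lceil\sqrt{G\ell/(4\lambda)}\rceil$ equal lines. Further buses are added in Step 5. Every bus except the substation has an inverter, with $a_j=1-k\sigma_j$.

Let $u_l$ be the indicator of the path to the start of tip $l$, and put

$$y_l=\xi u_l,\qquad h_l=\ell^{-1/2}\,1_{\text{tip }l}.$$

The vectors $u_1,y_1,h_1$ are orthonormal. For $l\ne1$, $\langle y_1,u_l\rangle=1/2$ and $\langle h_1,u_l\rangle=0$.

**Step 2: Coordinates.** The curves are linear, so $\tilde c_j=c_j$. Multiply the state by $e^t$. The aim is now to obtain growth faster than $e^t$. With $\tilde\varphi_j=(1+\delta\sigma_j\xi)\varphi_j$ and $D=\varepsilon\sum_j\sigma_js_j\tilde\varphi_j$, system (5) becomes

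$$\dot F=\theta D-\sum_ja_jc_j\langle\varphi_j,F\rangle\tilde\varphi_j,\qquad \dot D=\varepsilon kF-\varepsilon\sum_j\sigma_ja_jc_j\langle\varphi_j,F\rangle\tilde\varphi_j. \tag{10}$$

The map $s\mapsto(F,D)$ is a linear bijection onto the pairs of functions that are constant on each line.

All estimates below are uniform over initial states with $\|F\|^2+\|D\|^2\le1$. Their constants depend only on $g,\lambda,m,\eta$, provided that $\varepsilon$ is small enough for the given $\ell$. Terms that vanish as $\varepsilon\to0$ are absorbed into $O(\sqrt\ell)$. Channels not mentioned have slope zero.

**Step 3: Realizing a pin.** Give the Volt-Watt channel at a bus $z$ the slope determined by $a_jc_j=G/\|\varphi_z\|^2$, for a time $\varepsilon$. Then

$$\tfrac d{dt}(D-\varepsilon F)=-k(D-\varepsilon F),\qquad \dot F=\theta D-G\,\Omega F,$$

where $\Omega=\tilde\varphi_j\varphi_z^T/\|\varphi_z\|^2$. This operator has rank one and trace $1+O(\delta)$, and it equals $I-P_{\varphi_z}+O(\delta)$. Hence $e^{-tG\Omega}$ is uniformly bounded and equals $P_{\varphi_z}+O(\varepsilon)$ at $t=\varepsilon$. The state is mapped to $(P_{\varphi_z}F,D)+O(\varepsilon)$.

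**Step 4: Sweeping a tip.** Visit the $N$ lines of tip 1 in outward order, each for a time $\eta/N$. During a visit, set $a_jc_j=G/2$ for the Volt-Watt channel at the upstream end of the line and for the Volt-Var channel at its downstream end.

Let $\chi$ be the indicator of the visited line, and let $\psi$ be the average of the path indicators of its two ends. Put

$$\alpha=G\langle\psi,F\rangle,\quad \beta=\tfrac G2\langle\chi,F\rangle,\quad U=\alpha\psi+\tfrac12\beta\chi,\quad J=\beta\psi+\tfrac12\alpha\chi .$$

Then (10) reads

$$\dot F=\theta D-U+\delta\xi J,\qquad \dot D=\varepsilon kF+\varepsilon J-\varepsilon\delta\xi U. \tag{11}$$

Define $E\ge0$ by $E^2=\langle U,F\rangle=(\alpha^2+\beta^2)/G$. Both $\varepsilon|\alpha|$ and $\varepsilon|\beta|$ are at most $\sqrt g\,E$, so $\varepsilon\|U\|$ and $\varepsilon\|J\|$ are $O(E)$. Young's inequality gives

$$\tfrac d{dt}\big(\|F\|^2+\|D\|^2\big)\le-E^2+O\big(\|F\|^2+\|D\|^2\big).$$

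By Grönwall's inequality, $\|F\|$, $\|D\|$ and $\int_0^\eta E^2$ are bounded.

Since $\|\psi-u_1\|$ and $\|\chi\|$ are at most $\sqrt\ell$, one has $\varepsilon J=\varepsilon\beta u_1+O(\sqrt\ell\,E)$. With $S(t)=\varepsilon\int_0^t\beta$, it follows that

$$D(t)=D(0)+S(t)u_1+O(\sqrt\ell). \tag{12}$$

Pairing the first equation of (11) with $u_1$ shows that $\bar\alpha(t)=\int_0^t\alpha$ is bounded. At each point of the tip, $\psi$ takes the values $0,\frac12,1$ in that order, so $|\int_0^t\alpha\psi|\le2\sup|\bar\alpha|$ there. Hence $\int_0^t\alpha\psi=\bar\alpha(t)u_1+O(\sqrt\ell)$. Using $\delta/\varepsilon=(1-\theta)/2$,

$$F(\eta)=F(0)+\theta\!\int_0^\eta\! D+\tfrac{1-\theta}2S(\eta)y_1-\bar\alpha(\eta)u_1-\tfrac12\!\int_0^\eta\!\beta\chi+O(\sqrt\ell). \tag{13}$$

Suppose now that $D(0)=\sum_ld_lu_l$. On tip 1, write

$$F(t)=F(0)+Z(t)-\tfrac12\int_0^t\beta\chi,\qquad Z(t)=\int_0^t(\theta D-\alpha\psi+\delta\xi J).$$

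By (12), the estimate for $J$ and the pointwise bound on $\int\alpha\psi$, the function $\sup_t|Z|$ has norm $O(\sqrt\ell)$ on the tip.

The term $\frac12\beta\chi$ damps each line at rate $G\ell/(4N)$ during its visit. The total damping exponent is $G\ell\eta/(4N^2)\to\lambda\eta$. By variation of constants, $Z$ contributes at most $2\sup_t|Z|$ to $F$ at each point. Let $\Lambda$ multiply by $e^{-\lambda\eta}$ on tip 1 and by $1$ elsewhere. Then

$$\tfrac12\int_0^\eta\beta\chi=(I-\Lambda)F(0)+O(\sqrt\ell).$$

Pair this with $h_1$. Since $\langle h_1,\chi\rangle=\sqrt\ell/N$ and $2\varepsilon N/\sqrt\ell\to\sqrt{g/\lambda}$,

$$S(\eta)=\zeta\langle h_1,F(0)\rangle+O(\sqrt\ell),\qquad \zeta=\sqrt{g/\lambda}\,(1-e^{-\lambda\eta}).$$

Follow the sweep by the pin $P_{u_1}$. By (12) and (13), the combined effect on these initial states is, up to $O(\sqrt\ell)$,

$$F\mapsto P_{u_1}(\Lambda F+\theta\eta D)+\tfrac{1-\theta}2\zeta\langle h_1,F\rangle y_1,\qquad D\mapsto D+\zeta\langle h_1,F\rangle u_1. \tag{14}$$

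**Step 5: Passing to the next lateral.** Take two orthonormal functions of zero mean supported on the trunk. They are orthogonal to every $y_l$ and $h_l$. Two applications of Lemma 2 carry $(y_1,h_1)$ to a rotation of this pair, and two more carry the pair to $(y_2,h_2)$. So $\mathcal S$ contains an operator with

$$y_1\mapsto y_2\cos\omega\eta+h_2\sin\omega\eta,\qquad h_1\mapsto-y_2\sin\omega\eta+h_2\cos\omega\eta .$$

Choose a finite product $\Pi$ of pins for which both images have inner product at least $1-\ell$ with their targets. Since $\Pi$ is a contraction, each image is within $\sqrt{2\ell}$ of its target, and $\Pi^T$ returns each target to within $\sqrt{2\ell}$ of its source. Up to $O(\sqrt\ell)$, therefore, $\Pi$ also maps $\{y_1,h_1\}^\perp$ into $\{y_2,h_2\}^\perp$.

The product $\Pi$ does not depend on $\varepsilon$. Make its pin locations outside the tips into buses, on all laterals alike. Move its pins inside the tips to the nearest bus, which changes $\Pi$ by $o(1)$ in norm. Step 3 then realizes $\Pi$ in time $o(1)$.

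One *stage* consists of the sweep, the pin $P_{u_1}$ and the product $\Pi$. It lasts $\eta+o(1)$. Repeat it cyclically over the laterals. Let $\Phi$ be the transition map of the first stage, followed by the cyclic relabeling $l\mapsto l-1$. The transition map over a full period is $\Phi^m$.

**Step 6: Growth.** Split the state into three parts:

- the component of $D$ orthogonal to all the $u_l$;
- the numbers $F_y=\langle y_1,F\rangle$ and $F_h=\langle h_1,F\rangle$, together with the coefficients $d_1,\dots,d_m$ of the rest of $D$;
- the component of $F$ orthogonal to $y_1$ and $h_1$.

By (12), (14) and Step 5,

$$\Phi=\begin{pmatrix}K_1&0&0\\ *&A&0\\ *&*&K_2\end{pmatrix}+O(\sqrt\ell), \tag{15}$$

where $K_1,K_2$ are contractions and the starred blocks are bounded. With $\theta$ replaced by its limit, $A$ is independent of $\ell$ and $\varepsilon$. It rotates the vector

$$\Big(F_y+\tfrac{\theta\eta}2\sum_{l\ge2}d_l+\tfrac{1-\theta}2\zeta F_h,\ \ e^{-\lambda\eta}F_h\Big)$$

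through the angle $\omega\eta$ to give the new $(F_y,F_h)$. It sends $(d_1,\dots,d_m)$ to $(d_2,\dots,d_m,d_1+\zeta F_h)$.

For $\mu>1$, the last $m$ eigenvector equations give $d_l=\mu^{l-1}\zeta F_h/(\mu^m-1)$. Thus $\mu$ is an eigenvalue of $A$ exactly when the remaining $2\times2$ determinant vanishes:

$$\begin{aligned}\Delta(\mu)={}&(\mu-1)(\mu-e^{-\lambda\eta})+\mu(1+e^{-\lambda\eta})(1-\cos\omega\eta)\\&-\frac{\mu\zeta\sin\omega\eta}2\Big[1-\theta+\theta\eta\,\frac{\mu+\dots+\mu^{m-1}}{\mu^m-1}\Big]=0 .\end{aligned}$$

As $\eta\to0$,

$$\eta^{-2}\Delta(e^\eta)\to2\omega^2-\tfrac12\omega\sqrt{g\lambda}\,(1-\theta/m),$$

which is negative by (9). Fix $\eta$ with $\Delta(e^\eta)<0$. Since $\Delta(\mu)\to\infty$ as $\mu\to\infty$, the matrix $A$ has an eigenvalue $\mu_0>e^\eta$.

Choose a circle about the origin with radius in $(e^\eta,\mu_0)$ that avoids the spectrum of $A$. On this circle, the resolvent of the triangular operator in (15) is bounded independently of $\ell$ and $\varepsilon$. For small $\ell$, no eigenvalue can cross the circle as the error term is continuously introduced. So $\Phi$ has an eigenvalue outside it. A stage lasts $\eta+o(1)$, and removing the factor $e^t$ therefore proves claim 3.

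Throughout the schedule, $\Gamma(t)\le G(1+\ell)(1+\delta)/(1-k)$. This gives claim 1 when $4g(1+\ell)<K$ and $\varepsilon$ is small.

In a fixed setting, the inactive channels decay by themselves, and a single active channel is stable. Two active channels, at an upstream bus $i$ and its downstream neighbor $i'$, have sensitivity matrix

$$\begin{pmatrix}R_{ii}&X_{ii}\\R_{ii}&X_{i'i'}\end{pmatrix}.$$

Its diagonal entries and determinant are positive. The corresponding $2\times2$ system matrix thus has negative trace and positive determinant, which proves claim 2. ∎

## 5 Examples

### 5.1 Admissible Loop Gains

Table 1 evaluates (6). The entries apply to radial feeders of any size.

**Table 1.** Values of $\Gamma_0$, rounded down.

| | $\tau=1$ | $\tau=1.2$ | $\tau=1.5$ | $\tau=2$ |
|---|---|---|---|---|
| $\kappa=1$ | $\infty$ | 1393 | 186 | 36 |
| $\kappa=1.5$ | 287 | 104 | 37 | 11.2 |
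| $\kappa=2$ | 79 | 38 | 16.4 | 5.7 |
| $\kappa=4$ | 12 | 7.1 | 3.7 | 1.5 |

The criterion of [1] admits less than $0.71$. It places no restriction on $\kappa$ or $\tau$, however, whereas (6) loses its advantage when the spreads are large.

### 5.2 A Slope Attack on Two Inverters

Instability does not require a large feeder. Take two buses along a uniform line, with bus 1 upstream. Scale so that $\mathbf R=\mathbf X$, and put $\vartheta=R_{11}/R_{22}\in(0,1)$. Both inverters have the same time constants, with $T_p=\tau T_q$.

Every fixed set of linear droop curves is stable. Inactive channels decay, and $\sum_jT_js_j^2/c_j$ is a Lyapunov function for the active ones.

In the limit of a steep slope applied briefly, a channel changes its own output until the voltage deviation at its bus vanishes. Two such channels at different buses enforce $\mathbf p+\mathbf q=0$, where $\mathbf p,\mathbf q$ now denote deviations. Start from $\mathbf q=-\mathbf p$ and alternate two operations:

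1. Wait a time $t$ with zero slopes. Activate $q_1$, and then activate $p_1$ and $q_2$ together.
2. Wait a time $t$ with zero slopes. Activate $q_2$, and then activate $p_2$ and $q_1$ together.

Each operation restores $\mathbf q=-\mathbf p$. With $d=1-e^{-(\tau-1)t/T_p}$, one cycle multiplies $\mathbf p$ by

$$e^{-2t/T_p}\begin{pmatrix}1&0\\ \vartheta d&1\end{pmatrix}\begin{pmatrix}1&d\\0&1\end{pmatrix}.$$

The larger eigenvalue of this matrix is $1+\big(\sqrt\vartheta(\tau-1)-2\big)t/T_p+O(t^2)$. It exceeds $1$ for small $t$ whenever $\tau>1+2/\sqrt\vartheta$. By continuity, the instability persists for large finite slopes. Any $\tau>3$ is therefore enough when the two buses are close together.

## 6 Discussion

Time constants can be ignored for fixed curves on a uniform feeder, but they limit the gain once the slopes move. For small spreads, (1) gives the exact leading term of this limit, and it shows that mismatched filters and mismatched conductors draw on a single budget.

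The sharpness statement is a worst case. The extremal feeder has a number of buses of order $1/\ln(\kappa\tau)$, and its slopes switch much faster than the filters respond. It resembles a coordinated attack more than solar intermittency. Sharpness is proved for the instantaneous gain $\Gamma(t)$ and is not claimed for the local rule (8).

Sampling, transport delays and line losses are outside the model and may impose lower limits of their own. The exact value of $\Gamma^*$ for large spreads, and the limit under a bound on how quickly slopes may change, are not determined here.
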